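# A Wave Equation for PID Control Policies: Robustness Margins and Models from Rewards Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the scalar costs seen by a reinforcement learning agent reveal about a linear plant when the policy is a proportional-integral-derivative (PID) controller. The policy has three parameters, the plant may have any order, and the quadratic cost has no robustness term, so one might expect the costs to reveal little. We show that closed-loop trajectories starting at the set point solve a wave equation in the three gains. Iterating the wave operator on the cost produces a sequence whose growth rate is the $\mathcal H_\infty$ gain from load disturbances to the averaged output. For every plant and every nontrivial initial distribution, the cost near a stabilizing controller therefore determines the corresponding robustness margin. We derive an estimator whose guarantee for set-point starts does not involve the plant order. We then show that the same costs determine the whole transfer function, unless the plant is lossless up to constant damping. Exact examples show that this exception is real, and that two plants can have identical PI costs while their margins differ by an arbitrarily large factor.

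## 1 Introduction

Many learning methods for control see a plant only through the total cost of each experiment. Examples include zero-order policy gradient methods for the linear quadratic regulator [8, 12] and extremum seeking [11]. A small quadratic cost does not imply robustness [7, 18], and a cost value is not a trajectory from which a model could be fitted.

Sharma, Suttle and Sivaranjani [15] formulate PID tuning as policy optimization of such a cost. Two features of their work motivate this paper. Their score function is free of the system matrices only when the derivative gain is fixed at zero, so they learn PI policies without a model and PID policies with one. They also observe experimentally that a learned policy tolerates model error, although their objective does not measure this. We ask the converse question: *how much of the model, and of the robustness of the loop, is already contained in the cost of PID policies?*

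The answer is governed by the operator
$$\Box=\frac{\partial^2}{\partial K_P^2}-\tau\frac{\partial^2}{\partial K_I\,\partial K_D},$$
where $\tau$ is the sampling time. It is a wave operator, and it does not depend on the plant. Our contributions are as follows.

- **Wave equation and robustness margin.** We compute the iterates of $\Box$ on the cost $J$ exactly and deduce that
$$\lim_{j\to\infty}\left(\frac{\Box^jJ(K)}{(j!)^2}\right)^{1/(2j)}=\left\|\frac{(1+z)P}{1+Pc}\right\|_\infty ,$$
where $P$ is the plant and $c$ is the controller with gains $K$. This holds at every stabilizing $K$ if the initial state has a positive definite second moment or the initial output is zero. For any other nontrivial initial distribution it holds at almost every stabilizing $K$. For zero initial output we also give a finite-sample version.

- **Identifiability and its limits.** The cost on any open set of stabilizing PID gains determines the transfer function, and the cost of every other linear controller, outside one explicit class of plants. No bound on the order is needed. Inside that class, any number of resonances can be hidden. If the derivative gain is frozen at zero, the cost need not determine the margin even up to a constant factor.

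### 1.1 Related Work

To our knowledge, neither the wave equation in the PID gains nor the recovery of an $\mathcal H_\infty$ norm from the PID cost has appeared before.

**Policy optimization.** Work on quadratic cost landscapes mostly asks whether local search succeeds. See [8, 12] for state feedback, [2] for fixed controller structures, [9] for integral action, and [21] for full-order output feedback. Our question is the inverse one. We use the formulation of [15], but none of its gradient dominance or convergence statements. Grimm et al. [10] study when different models are equivalent for a class of policies and value functions. Theorem 4.3 answers a question of this kind for a three-parameter class, using only total returns.

**Robustness from data.** Existing model-free estimators of $\mathcal H_\infty$ norms design input signals and measure output trajectories [17, 19]. We use neither. Ravanbod-Hosseini, Noll and Apkarian [14] use derivatives of the $\mathcal H_2$ cost in uncertain plant parameters as a heuristic robustness criterion. Our formula uses derivatives in the gains and is exact.

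**Geometry of PID gains.** At each frequency the controller depends on only two real combinations of its gains. This fact underlies the classical description of the stabilizing set [1, 6]. Building solutions of constant-coefficient equations from functions of null linear forms goes back to Whittaker [20], and roots of polynomials satisfy similar equations in their coefficients [16]. What we add is the action of $\Box$ on the cost, which is not a solution, and its consequences. The examples in Section 5 rest on the equipartition of energy in lossless systems [5].

## 2 Problem Formulation

Following [15], consider a plant with state $x_t\in\mathbb R^n$, scalar input and output, and cost
$$J(K)=\mathbb E\sum_{t\ge0}\left(Yy_t^2+Ru_t^2\right),\qquad x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t, \tag{1}$$
where $Y,R>0$ and $\Sigma=\mathbb E[x_0x_0^T]$ is finite. The policy is
$$u_t=-K_Py_t-K_I\sum_{i=0}^{t-1}y_i-k\,(y_{t+1}-y_t),\qquad k=K_D/\tau. \tag{2}$$
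We write $K=(K_P,K_I,k)$, so that $\Box=\partial_P^2-\partial_I\partial_k$. Let $\mathcal K$ be the open set of gains for which $1+kCB\neq0$ and the closed-loop matrix $A_K$ of plant and integrator has spectral radius below one. We assume the following throughout.

**Assumption 2.1.** The set $\mathcal K$ is nonempty, and the free response $(CA^tx_0)_{t\ge0}$ is not almost surely zero.

Let $\chi_0=\det(zI-A)$ and $p=C\operatorname{adj}(zI-A)B$. Define
$$P=\frac p{\chi_0},\qquad f=zC(zI-A)^{-1}x_0,\qquad c=K_P+\frac{K_I}{z-1}+k(z-1),$$
$$\chi=(z-1)(\chi_0+pc),\qquad S=\frac1{1+Pc}=\frac{(z-1)\chi_0}{\chi},\qquad G=PS=\frac{(z-1)p}{\chi}.$$
All proofs are in the appendix.

**Proposition 2.2.** *Let $K\in\mathcal K$. Then $\chi$ has degree $n+1$, its roots lie in $|z|<1$, and $p(1)K_I\ne0$. The $z$-transforms of the output and input are*
$$\hat y=S\,(f+kzPy_0),\qquad \hat u=S\,(kzy_0-cf). \tag{3}$$

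Our measure of robustness is
$$\Gamma(K)=\max_{|z|=1}|g(z)|,\qquad g=(1+z)G. \tag{4}$$
This is the $\ell^2$ gain, under the law (2), from a load disturbance at the plant input to $y_t+y_{t+1}$. By the small-gain theorem, $1/\Gamma$ is the margin against unmodelled stable dynamics between these two signals.

We write $z=e^{i\omega}$ and call $\omega\in[0,\pi]$ a *peak* if $|g|=\Gamma$ there. Since $g(\pm1)=0$ and $g\not\equiv0$, every peak satisfies $0<\omega<\pi$ and $p(z)\neq0$.

**Definition 2.3.** The plant is of *lossless type* if the real part of $h_0=1/((1+z)P)$ is constant on the unit circle.

Equivalently, some constant feedback around $(1+z)P$ makes its frequency response purely imaginary. First-order plants are of lossless type.

## 3 Algorithms

We first derive exact expressions for the action of $\Box$, and then build an estimator of $\Gamma$ from them.

**Wave equation.** Put $s=(z-1)/(z+1)$, so that $s=i\nu$ on the unit circle, with $\nu=\tan(\omega/2)$. Introduce the coordinates
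$$\beta=\frac{K_P-K_I}2,\qquad \mu=k-\frac{K_P}2+\frac{K_I}4,\qquad \kappa=\frac{K_I}4 .$$
Then $k=\beta+\mu+\kappa$, and direct substitution gives
$$h:=\frac1g=h_0+\beta+\mu s+\frac\kappa s,\qquad 4\,\Box=\partial_\beta^2-\partial_\mu\partial_\kappa. \tag{5}$$
The three coordinates act as damping, mass and stiffness. At a given frequency, one combination of mass and stiffness has no effect on $h$. It plays the role of time for $\Box$, while $\operatorname{Re}h$ and $\operatorname{Im}h$ play the role of space.

**Theorem 3.1.** *For every $x_0$ and $t$, we have $\Box^2y_t=\Box^2u_t=0$ on $\mathcal K$. If $y_0=0$ almost surely, then $\Box y_t=\Box u_t=0$ and*
$$\Box J=\mathbb E\sum_{t\ge0}\Big(Y(\partial_Py_t+\partial_Py_{t+1})^2+R(\partial_Pu_t+\partial_Pu_{t+1})^2\Big). \tag{6}$$

**Moment expressions.** Define
$$m_j(K)=\frac{\Box^jJ(K)}{(j!)^2},\qquad W=\frac{Y+R|P|^{-2}}{|1+z|^2},\qquad \varphi=\frac f{zP},\qquad k_*=k-\operatorname{Re}h-\cot\omega\,\operatorname{Im}h .$$

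**Theorem 3.2.** *For every $K\in\mathcal K$ and $j\geq2$,*
$$m_j=\frac1\pi\int_0^\pi W\left(|g|^2\,\mathbb E|\varphi+k_*y_0|^2-\frac{\mathbb E y_0^2}{2j\sin^2\omega}\right)|g|^{2j}\,d\omega . \tag{7}$$
*If $y_0=0$ almost surely, then (7) also holds for $j=1$.*

A general high derivative of $J$ contains oscillating terms $g^a\bar g^{\,b}$, which can cancel on integration. In (7), the high powers are all powers of $|g|^2$. Thus $m_j$ is dominated by the peak, which suggests the following estimator.

**Algorithm 1 (margin from costs)**

1. **Input:** gain $K$, radius $r$, index $j\ge2$, degree $N\ge2j$.
2. Estimate $J(K+\Delta)$ at the $(N+1)^3$ points where each coordinate of $\Delta/r$ is a zero of the Chebyshev polynomial $T_{N+1}$.
3. Interpolate these values by a polynomial $\widehat J(\Delta)$ of degree at most $N$ in each variable.
4. Compute $\widehat m_i=\Box^i\widehat J(0)/(i!)^2$ for $i=1$ and $i=j$.
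5. **Return** $\widehat\Gamma=|\widehat m_j/\widehat m_1|^{1/(2j-2)}$.

The algorithm uses no state, input or output measurements.

## 4 Convergence Analysis

We first show that the moments recover the margin. We then analyze Algorithm 1, and finally recover the plant.

**Theorem 4.1.** *For almost every $K\in\mathcal K$, the numbers $m_j(K)$ are eventually positive and*
$$\lim_{j\to\infty}m_j(K)^{1/(2j)}=\Gamma(K). \tag{8}$$
*This holds for every $K\in\mathcal K$ if $\Sigma\succ0$ or if $y_0=0$ almost surely. In the latter case, $m_j>0$ for all $j\ge1$, and $m_{j+1}/m_j$ is nondecreasing with limit $\Gamma^2$.*

Since $\Gamma$ is continuous, the cost on any neighborhood of any $K\in\mathcal K$ determines $\Gamma(K)$, under Assumption 2.1 alone. When $y_0=0$, each ratio certifies a lower bound on $\Gamma$. The first of these is $\Gamma^2\ge\Box^2J/(4\,\Box J)$.

### 4.1 Finite-sample recovery of the margin

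Suppose that $y_0=0$ almost surely, as happens when a load disturbance hits a loop at its set point. Fix $K\in\mathcal K$ and $0<\varepsilon\le1/2$, and let
$$\Lambda=\max_{\psi\in\{1,\ (z-1)^{-1},\ z-1\}}\ \max_{|z|=1}\ |\psi|\sqrt{|G|^2+(R/Y)|S|^2}.$$
This is finite because $G$ and $S$ vanish at $z=1$. Let $\alpha>0$ be the fraction of the integral (7) for $m_1$ that comes from frequencies with $|g|\ge(1-\varepsilon)\Gamma$. A small $\alpha$ means that the peak is narrow or weakly excited.

**Theorem 4.2.** *Let $0<r\le1/(12\Lambda)$ and*
$$j\ge1+\frac{\log(2/\alpha)}{2\varepsilon},\qquad N\ge8j\log\frac{48}{r\Gamma}+4\log\max\left\{1,\frac{2000\,\Gamma^2J(K)}{m_1}\right\}.$$
*Then every gain queried by Algorithm 1 is stabilizing. If each cost estimate has error at most $2^{-N}J(K)$, then*
$$|\widehat\Gamma-\Gamma|\le3\varepsilon\Gamma .$$
*For centered Gaussian $x_0$, averaging $\lceil 32(N+1)^34^N/\eta\rceil$ independent infinite-horizon rollout costs per gain achieves this with probability at least $1-\eta$.*

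For fixed $\varepsilon$, $r\Gamma$ and $\Gamma^2J/m_1$, the algorithm uses $O(\log^3(2/\alpha))$ distinct gains and a number of rollouts polynomial in $1/\alpha$. The order $n$ does not appear. The exponent of the polynomial is large, and we do not claim that the bound is practical or optimal.

### 4.2 Recovery of the model

**Theorem 4.3.** *Consider two systems satisfying Assumption 2.1, with possibly different orders, weights and initial distributions. Suppose that their costs agree on a nonempty open set of gains stabilizing both, and that the first plant is not of lossless type. Then the two transfer functions are equal.*

*If the weights also agree, then so do the spectra $\mathbb E|f|^2$. In that case every linear time-invariant output feedback controller that starts from rest and stabilizes both systems has the same cost on both.*

The proof is constructive. Let $V=\Gamma^{-2}$, which is obtained from the cost by (8). At almost every $K$, the peak frequency and the plant response there are given by
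$$\nu=\sqrt{-\frac{\partial_\mu V}{\partial_\kappa V}},\qquad \frac1{(1+z)P(z)}=\frac{\partial_\beta V}2-\beta+i\left(\frac{\partial_\mu V}{2\nu}-\mu\nu+\frac\kappa\nu\right). \tag{9}$$

## 5 Examples

**Setup.** The examples are exact and need no simulation. For $0<a\le1$, let
$$P_{a,H}=\frac{1-s^2}{2s(s+a)H(s)},\qquad H(s)=1+\sum_{i=1}^l\frac{b_i}{s^2+\nu_i^2},$$
where $l\ge0$, $b_i>0$, and the $\nu_i>0$ are distinct. These plants are strictly proper in $z$.

We apply a unit load impulse at time zero. To fit (1), take a minimal realization at rest, and append a state that is added to the input, equals one at $t=0$, and vanishes afterwards. Then $y_0=0$ and $f=P$.

**PI versus PID.** The derivative gain cannot be dropped from our results.

**Theorem 5.1.** *Let $a<1$ and $K_D=0$, and put $c_0=K_P-K_I/2$ and $c_1=K_I/2$. Every gain in the triangle $0<c_1<ac_0$, $c_0<2$ stabilizes every $P_{a,H}$, with cost*
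$$J=\frac1{ac_0-c_1}\left(\frac{Y+Rc_0^2}{2-c_0}+Rac_1\right), \tag{10}$$
*which does not depend on $H$. At $(c_0,c_1)=(a^2,a^3/2)$, the value of $\Gamma$ for $H=1+1/(s^2+1)$ is more than $1/(5a)$ times its value for $H=1$.*

These plants are not of lossless type, since $\operatorname{Re}h_0=(1-a)s^2H/(1-s^2)$ on the circle. By Theorem 4.3, an arbitrarily small range of derivative gains tells them apart.

**Lossless plants.** The exception in Theorem 4.3 cannot be removed either.

**Theorem 5.2.** *The plants $P_{1,H}$ are of lossless type. Every PID gain with $\beta>0$, $\kappa>0$ and $\mu>-1$ stabilizes all of them, with cost*
$$J=\frac1\beta\left(\frac{Y/4+R\mu^2}{1+\mu}+R\kappa+R\,\frac{\beta^2-(\mu+\kappa)^2}{H(1)+k}\right). \tag{11}$$
*The cost depends on the number, frequencies and strengths of the resonances only through $H(1)$.*

All these plants have $\Gamma=1/\beta$ by Lemma A.1, consistent with Theorem 4.1.

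## 6 Conclusion

The three PID gains carry a wave operator that converts the quadratic cost into a worst-case gain. The cost therefore determines a robustness margin for every plant, and the transfer function of every plant that is not of lossless type. The derivative gain, whose score function requires the model in [15], is also the gain that makes this recovery possible in general. Finite-sample guarantees for (9), optimal sample complexity for the margin, and multivariable loops remain open.

## A Appendix

### A.1 Proofs and Additional Details for Section 2

**Proof of Proposition 2.2.** Taking the Schur complement of the first two diagonal blocks gives
$$\det\begin{bmatrix}zI-A&0&-B\\-C&z-1&0\\(K_P+k(z-1))C&K_I&1\end{bmatrix}=\chi .$$
Subtract $kC$ times the first block row from the last row, which becomes $[K_PC+kC(A-I),\ K_I,\ 1+kCB]$. Taking the Schur complement of the last entry now gives $\chi=(1+kCB)\det(zI-A_K)$. This proves the claims on the degree and roots, and also $p(1)K_I=\chi(1)\ne0$.

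Transforming (1) and (2) gives $\hat y=f+P\hat u$ and $\hat u=-c\hat y+kzy_0$. Solving these yields (3). $\blacksquare$

Both expressions in (3) are polynomials in $(z,K)$ divided by $\chi$. By Parseval's identity,
$$J=\frac1\pi\int_0^\pi\mathcal I\,d\omega,\qquad \mathcal I=\mathbb E\left(Y|\hat y|^2+R|\hat u|^2\right).$$
The function $\mathcal I$ is real analytic on $\mathcal K\times[0,\pi]$, so we may differentiate under the integral.

**Lemma A.1.** *Let the plant be of lossless type and $K\in\mathcal K$, and let $\gamma$ be the constant value of $\operatorname{Re}h$. Then $\Gamma=1/|\gamma|$, and $\operatorname{Im}h=0$ at every peak.*

*Proof.* The function $g$ is nonconstant and analytic on $|z|\ge1$, including infinity. On the circle, $\operatorname{Re}g=\gamma|g|^2$. If $\gamma$ were zero, $g$ would be constant, so $\gamma\ne0$.

Now $|2\gamma g-1|=1$ on the circle, so $2\gamma g-1$ is a nonconstant finite Blaschke product in $1/z$. It takes the value $1$ somewhere on the circle, and there $h=\gamma$. Since $|h|^2=\gamma^2+(\operatorname{Im}h)^2$, both claims follow. $\blacksquare$

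### A.2 Proofs and Additional Details for Section 3

Fix $\omega\in(0,\pi)$ with $p(z)\ne0$, and set
$$\xi=\mu\nu-\kappa/\nu,\qquad \theta=\mu\nu+\kappa/\nu .$$
Then $(\beta,\xi,\theta)$ are linear coordinates on gain space, and $\partial_\mu\partial_\kappa=\partial_\theta^2-\partial_\xi^2$. By (5),
$$h=h_0+\beta+i\xi,\qquad \Box=\partial_h\partial_{\bar h}-\tfrac14\partial_\theta^2. \tag{12}$$
Also $k=\beta+\xi\cot\omega+\theta/\sin\omega$. Hence
$$k_*=\theta/\sin\omega-\operatorname{Re}h_0-\cot\omega\,\operatorname{Im}h_0, \tag{13}$$
which is the value of $k$ at the gain with the same $\theta$ and with $h=0$. In the next two proofs we discard the finitely many frequencies at which $p\chi_0=0$.

**Proof of Theorem 3.1.** We have $c=(1+z)(h-h_0)$. By (3), each of $\hat y$ and $\hat u$ has the form $F_0(h)+ky_0F_1(h)$ with $F_0,F_1$ holomorphic. By (12), $\Box F_0=\Box F_1=0$. Therefore $\Box(kF_1)=-\partial_IF_1$ and $\Box^2(kF_1)=0$. Taking Fourier coefficients proves the claims about trajectories.

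If $y_0=0$, then
$$\Box|F_0|^2=|F_0'|^2=|(1+z)\,\partial_PF_0|^2.$$
Parseval's identity gives (6). The term $t=-1$ is absent because $y_0=0$ and $u_0=-kCAx_0/(1+kCB)$ do not depend on $K_P$. $\blacksquare$

**Proof of Theorem 3.2.** Since $S=h_0/h$, we have $\mathcal I=\mathcal N/|h|^2$, where
$$\mathcal N=|h_0|^2\,\mathbb E\left(Y|f+kzPy_0|^2+R|cf-kzy_0|^2\right).$$
This is a real polynomial of degree at most two in the gains. We can therefore write
$$\mathcal N=n_0(\theta)+2\operatorname{Re}\left(n_1(\theta)h+n_2h^2\right)+n_3|h|^2,$$
with $n_0$ quadratic, $n_1$ affine, and $n_2,n_3$ constant. Thus
$$\mathcal I=\frac{n_0(\theta)}{|h|^2}+2\operatorname{Re}\left(\frac{n_1(\theta)}{\bar h}+n_2\frac h{\bar h}\right)+n_3 .$$

By (12), $\Box$ annihilates $n_1/\bar h$ and $n_3$, and $\Box^2$ annihilates $h/\bar h$. Moreover $(\partial_h\partial_{\bar h})^j|h|^{-2}=(j!)^2|h|^{-2j-2}$. The binomial theorem gives, for $j\ge2$,
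$$\frac{\Box^j\mathcal I}{(j!)^2}=n_0\,|g|^{2j+2}-\frac{n_0''}{4j}\,|g|^{2j}. \tag{14}$$

To find $n_0$, set $h=0$ in $\mathcal N$. Then $c=-1/P$ and $k=k_*$. Using (13) for the second derivative, we obtain
$$n_0=W\,\mathbb E|\varphi+k_*y_0|^2,\qquad n_0''=\frac{2W\,\mathbb Ey_0^2}{\sin^2\omega}.$$
Integrating (14) proves (7).

If $y_0=0$, then $\mathcal N=|h_0|^2\,\mathbb E|f|^2\,(Y+R|c|^2)$. In this case $n_2=0$, and (14) also holds for $j=1$. $\blacksquare$

### A.3 Proofs and Additional Details for Section 4

For $j\ge2$, write (7) as
$$m_j=\frac1\pi\int_0^\pi\left(w-\frac vj\right)|g|^{2j-4}\,d\omega,\qquad w=W|g|^6\,\mathbb E|\varphi+k_*y_0|^2,\quad v=\frac{W|g|^4\,\mathbb Ey_0^2}{2\sin^2\omega}. \tag{15}$$
Both $w$ and $v$ are nonnegative. The function $v$ is bounded, since $W|g|^2=Y|G|^2+R|S|^2$ and $g(\pm1)=0$. Then $w=\Box^2\mathcal I/4+v/2$ is bounded too. At a peak we have $p\ne0$, so $h_0$, $W$ and $\varphi=C\operatorname{adj}(zI-A)x_0/p$ are regular there, and $W>0$.

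A peak is a critical point of $|h|^2$ in $\nu$. Since $\nu\,\partial_\nu\xi=\theta$, it satisfies
$$(\operatorname{Re}h)\,\nu\operatorname{Re}h_0'+(\operatorname{Im}h)\left(\nu\operatorname{Im}h_0'+\theta\right)=0, \tag{16}$$
where the prime denotes $d/d\nu$.

**Lemma A.2.** *Let $Q(\nu,\cdot)$ be a polynomial whose coefficients are real rational functions of $\nu$, not all zero. The set of $K\in\mathcal K$ having a peak at which $Q(\nu,k_*)$ is zero or undefined has measure zero. In particular, so does the set of gains with a peak at a prescribed frequency.*

*Proof.* The set $\mathcal Z$ of such pairs $(K,\nu)$ is semialgebraic. We bound the dimension of its fiber over $\nu$, using the coordinates $(\beta,\xi,\theta)$. Equation (16) contains the monomial $\xi\theta$, so every fiber has dimension at most two.

For all but finitely many $\nu$, the polynomial $Q(\nu,\cdot)$ is defined and nonzero. By (13), $\theta$ then takes finitely many values on the fiber. There are two cases.

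- If the plant is of lossless type, Lemma A.1 fixes $\xi$.
- Otherwise $\operatorname{Re}h_0'$ has finitely many zeros. Away from them, (16) determines $\beta$ from $\xi$ and $\theta$.

So all but finitely many fibers have dimension at most one. By semialgebraic triviality, $\dim\mathcal Z\le2$, and projections do not increase dimension [3, §§2.8, 9.3]. The projection of $\mathcal Z$ to $\mathbb R^3$ thus has measure zero. For the last claim, take $Q=\nu-\nu_0$. $\blacksquare$

**Proof of Theorem 4.1.** *Step 1: a sufficient condition.* Suppose that $w>0$ at some peak $\omega_*$. By smoothness, $|g|^2\ge\Gamma^2(1-L(\omega-\omega_*)^2)$ near $\omega_*$, for some $L$. In (15), restrict the term containing $w$ to $|\omega-\omega_*|\le j^{-1/2}$, and bound the term containing $v$ using $|g|\le\Gamma$. For large $j$ this gives
$$\left(L_1j^{-1/2}-L_2j^{-1}\right)\Gamma^{2j}\le m_j\le L_3\,\Gamma^{2j},$$
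with positive constants $L_i$. Hence $m_j$ is eventually positive and (8) holds.

*Step 2: almost every gain.* Apply Lemma A.2 to $Q(\nu,x)=\mathbb E|\varphi+xy_0|^2$. Its constant term is not identically zero, by Assumption 2.1. So Step 1 applies at almost every $K$.

*Step 3: $\Sigma\succ0$.* Suppose that $w=0$ at a peak. Then the row vector
$$\ell=C\operatorname{adj}(zI-A)/p(z)+k_*C$$
vanishes there. From $\ell B=0$ we get $1+k_*CB=0$, so $k_*$ and $CB$ are nonzero. From $\ell(zI-A)=0$ we then get $CA=\lambda C$, with $\lambda$ necessarily real.

Hence $P=CB/(z-\lambda)$, and $h=\gamma+Ms+\kappa/s$ for real constants $\gamma,M$. Evaluation at $s=1$ gives $\gamma+M+\kappa=1/(CB)+k$. Lemma A.1 gives $k_*=k-\gamma$. Together with $1+k_*CB=0$, these imply $M+\kappa=0$.

However, $g=s/(Ms^2+\gamma s+\kappa)$ vanishes at $s=\infty$ and has no poles in $\operatorname{Re}s\ge0$, and $\kappa\neq0$. So $M\kappa>0$, a contradiction. Step 1 therefore applies at every $K$.

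*Step 4: $y_0=0$.* By (7),
$$m_j=m_1\int|g|^{2j-2}\,d\rho, \tag{17}$$
where $\rho$ is the probability measure with density proportional to $W|g|^4\,\mathbb E|\varphi|^2$. This density is a nonzero rational function of $\nu$, so it is positive almost everywhere. This proves positivity and (8). The Cauchy–Schwarz inequality gives $m_{j+1}^2\le m_jm_{j+2}$. The ratios are thus nondecreasing, and (8) identifies their limit. $\blacksquare$

#### A.3.1 Proofs in Subsection 4.1

The argument combines (17) with standard Chebyshev differentiation of an analytic function [4, 13].

**Proof of Theorem 4.2.** *Step 1: analytic extension.* Let $\Delta\in\mathbb C^3$ with $\|\Delta\|_\infty\le1/(6\Lambda)$, and put
$$\delta=\Delta_P+\Delta_I/(z-1)+\Delta_k(z-1).$$
The function $G\delta$ is analytic on $|z|\ge1$, including infinity, and has modulus at most $1/2$ there. Since $\chi_{K+\Delta}=\chi_K(1+G\delta)$, every real such $\Delta$ gives a gain in $\mathcal K$.

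Let $F=(\sqrt Y\hat y,\sqrt R\hat u)$. By (3),
$$F_{K+\Delta}=F_K-\frac{\delta\,\hat y_K}{1+G\delta}\left(\sqrt Y\,G,\ \sqrt R\,S\right),$$
so $\|F_{K+\Delta}\|\le2\|F_K\|$ on the circle. Therefore
$$\frac1{2\pi}\int_{-\pi}^{\pi}\mathbb E\left[F_{K+\Delta}(z)^TF_{K+\Delta}(\bar z)\right]d\omega$$
extends $J(K+\Delta)$ holomorphically to the polydisc, with modulus at most $4J(K)$. By Cauchy's estimate on complex lines, its Taylor polynomial $J_N$ of total degree $N$ has error at most $4\cdot2^{-N}J(K)$ on $\|\Delta\|_\infty\le r$.

*Step 2: differentiation error.* The polynomial $\widehat J-J_N$ interpolates values of size at most $5\cdot2^{-N}J(K)$. By discrete orthogonality, each of its $(N+1)^3$ tensor Chebyshev coefficients is at most eight times this bound.

Chebyshev's differential equation gives $T_m^{(l+2)}(0)=(l^2-m^2)T_m^{(l)}(0)$, and so $|T_m^{(l)}(0)|\le N^l$ for $m\le N$. The coefficients of $\Box^i$ have absolute sum $2^i$. For $2i\le N$ it follows that
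$$|\widehat m_i-m_i|\le40(N+1)^32^{-N}J(K)\,\frac{2^i(N/r)^{2i}}{(i!)^2}\le10^4e^{-N/4}\left(\frac{12}r\right)^{2i}J(K). \tag{18}$$
The last step uses $N^i/i!\le8^ie^{N/8}$ and $(N+1)^32^{-N}e^{N/2}\le250$. Since $\Gamma\le2\Lambda$, we have $r\Gamma\le1/6$, so the hypothesis on $N$ implies $2j\le N$.

*Step 3: conclusion.* The choice of $j$ gives $\alpha\ge e^{-2\varepsilon(j-1)}\ge(1-\varepsilon)^{2j-2}$. By (17),
$$(1-\varepsilon)^2\,\Gamma\le(m_j/m_1)^{1/(2j-2)}\le\Gamma .$$
In particular, $m_i\ge m_1(\Gamma/4)^{2i-2}$ for $i\in\{1,j\}$. By (18), both relative errors are at most
$$625\,e^{-N/4}\left(\frac{48}{r\Gamma}\right)^{2j}\frac{\Gamma^2J(K)}{m_1}\le\frac13 .$$
So $\widehat m_j/\widehat m_1$ is within a factor of two of $m_j/m_1$. Since $2^{1/(2j-2)}\le e^\varepsilon$, we obtain $(1-\varepsilon)^3\Gamma\le\widehat\Gamma\le e^\varepsilon\Gamma$, which implies the error bound.

Finally, a rollout cost is a positive semidefinite quadratic form in $x_0$. For centered Gaussian $x_0$, its variance is at most $2J(K+\Delta)^2\le32J(K)^2$. Chebyshev's inequality and a union bound give the stated sample size. $\blacksquare$

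#### A.3.2 Proofs in Subsection 4.2

**Proof of Theorem 4.3.** Let $U$ be the open set, and mark the second system by tildes. By Theorem 4.1 and continuity, $\Gamma=\tilde\Gamma$ on $U$. The function $V=\Gamma^{-2}$ is locally Lipschitz, hence differentiable almost everywhere.

Let $K$ be a point of differentiability and $\nu$ a peak for $K$. As a function of the gains, $|h(\cdot,\nu)|^2-V$ is nonnegative and vanishes at $K$. Thus
$$(\partial_\beta V,\ \partial_\mu V,\ \partial_\kappa V)=2\left(\operatorname{Re}h,\ \nu\operatorname{Im}h,\ -\nu^{-1}\operatorname{Im}h\right). \tag{19}$$
The same identity holds for $\tilde h$ at each peak of the second system.

If $\operatorname{Im}h=0$ at a peak, then $\operatorname{Re}h\ne0$, and (16) gives $\operatorname{Re}h_0'=0$. Since the first plant is not of lossless type, this allows only finitely many frequencies. By Lemma A.2, it happens only on a null set of gains.

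For almost every $K\in U$, equation (19) therefore shows that both systems have the same unique peak, and that both satisfy (9) there. By Lemma A.2 again, these peaks take infinitely many values. The rational functions $h_0$ and $\tilde h_0$ agree at all of them, so $P=\tilde P$.

Now suppose that the weights agree. Then $g$, $W$ and $k_*$ agree as well. Subtract the two instances of (15) and divide by $\int_0^\pi|g|^{2j-4}d\omega$. As $j\to\infty$, the normalized weight concentrates at the unique peak, so $w=\tilde w$ there. Thus
$$Q(\nu,x)=\mathbb E|\varphi+xy_0|^2-\mathbb E|\tilde\varphi+x\tilde y_0|^2$$
vanishes at $(\nu,k_*)$ for almost every $K\in U$. Lemma A.2 forces $Q\equiv0$, and setting $x=0$ gives $\mathbb E|f|^2=\mathbb E|\tilde f|^2$.

A stabilizing controller $\hat u=-L(z)\hat y$ has cost
$$\frac1\pi\int_0^\pi\mathbb E|f|^2\,\frac{Y+R|L|^2}{|1+PL|^2}\,d\omega,$$
which is therefore the same for both systems. $\blacksquare$

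### A.4 Proofs and Additional Details for Section 5

Write $q=1/P$. Since the plant realization is minimal and $K_I\ne0$, each closed-loop pole is either a zero of $q+c$ or the pole $z=0$ of the appended state. Since $f=P$ and $y_0=0$,
$$J=\frac1\pi\int_{-\infty}^\infty\left(Y+R|c|^2\right)|G|^2\,\frac{d\nu}{1+\nu^2}.$$

We use one contour integral. Let $F(s)$ be real rational with $F(\infty)=0$ and no poles in $\operatorname{Re}s\ge0$, except possibly a simple pole at $0$. Subtracting that pole, which does not change $\operatorname{Re}F(i\nu)$, and closing the contour on the right gives
$$\frac1\pi\int_{-\infty}^\infty\operatorname{Re}F(i\nu)\,d\nu=\lim_{s\to\infty}sF(s)-\lim_{s\to0}sF(s). \tag{20}$$

**Proof of Theorem 5.1.** *Stability.* Here $c=c_0+c_1/s$. With $\gamma=ac_0-c_1>0$,
$$(a-s)(q+c)=\gamma+Z(s),\qquad Z=\frac{2s(a^2-s^2)H}{1-s^2}-c_0s+\frac{ac_1}s .$$
The function $Z$ is real and odd, with simple poles at $\pm1$, $0$, $\pm i\nu_i$ and $\infty$. Its residues at $0$ and $\pm i\nu_i$ are positive, and $Z\sim(2-c_0)s$ at infinity.

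For $\gamma'>0$, the function $\gamma'+Z$ has no zero on the extended imaginary axis. Its number of zeros in $\operatorname{Re}s>0$ is therefore independent of $\gamma'$. For large $\gamma'$ there is one zero near each pole, and by the signs above only the zero near $s=1$ lies on the right.

For $\gamma'=\gamma$, this single zero is the one contributed by the factor $a-s$. Also $(q+c)(\infty)=c_0-2\ne0$. So $q+c$ has no zero in the closed right half-plane, including infinity, and the loop is stable.

*Cost.* On the axis, $G=(a-s)/(\gamma+Z)$ gives $\gamma|G|^2=\operatorname{Re}[(a+s)G]$. Thus $\gamma J$ is the left side of (20) for
$$F=\left(Y+Rc_0^2-\frac{Rc_1^2}{s^2}\right)\frac{(a+s)G}{1-s^2}.$$
As a function of $s$, $G$ vanishes at $1$, tends to $1/(c_0-2)$ at infinity, and is asymptotic to $s/c_1$ at $0$. So (20) applies and gives (10).

*Margins.* Take $(c_0,c_1)=(a^2,a^3/2)$, so that $\gamma=a^3/2$. We have
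$$|g|^2=\frac{4(a^2+\nu^2)}{(1+\nu^2)\,|\gamma+Z|^2}.$$
For $H=1+1/(s^2+1)$, the function $\operatorname{Im}Z(i\nu)$ runs from $-\infty$ to $+\infty$ on $\nu>1$. At one of its zeros we get $\Gamma\ge\sqrt2/\gamma=2\sqrt2/a^3$.

For $H=1$, put $\nu=ax$ and $b=2x^2/(1+a^2x^2)$. Then
$$\frac{q+c}{a^2}=1-b+i\,\frac{b-1/2}{x}.$$
If $|1-b|\ge1/4$, the modulus is at least $1/4$. Otherwise $x^2=b/(2-a^2b)<5/3$, and the imaginary part exceeds $1/6$ in modulus. Hence $\Gamma\le2\|G\|_\infty\le12/a^2$. The ratio of the two values of $\Gamma$ is at least $\sqrt2/(6a)>1/(5a)$. $\blacksquare$

**Proof of Theorem 5.2.** For $a=1$ we have $h_0=sH$, which is imaginary on the axis, and
$$h=\beta+(1+\mu)s+\frac\kappa s+\sum_i\frac{b_is}{s^2+\nu_i^2}.$$
Thus $\operatorname{Re}h\ge\beta$ on $\operatorname{Re}s\ge0$, away from the poles. In particular $h(1)=H(1)+k>0$. Since $CB=1/H(1)$, the loop is well posed. The function $q+c=2h/(1-s)$ has no zero in the closed right half-plane, including infinity, so the loop is stable.

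On the axis,
$$\beta|g|^2=\operatorname{Re}g,\qquad |G|^2=\frac{1-s^2}4|g|^2,\qquad |cG|^2=\left(\beta^2-(\mu s+\kappa/s)^2\right)|g|^2.$$
Partial fractions give
$$\beta J=\frac1\pi\int_{-\infty}^\infty\left(\frac Y4+R\mu^2-\frac{R\kappa^2}{s^2}+R\,\frac{\beta^2-(\mu+\kappa)^2}{1-s^2}\right)\operatorname{Re}g\;d\nu .$$
By (20), $\frac1\pi\int\operatorname{Re}g\,d\nu=1/(1+\mu)$ and $\frac1\pi\int\operatorname{Re}(-g/s^2)\,d\nu=1/\kappa$. By Poisson's formula, $\frac1\pi\int\operatorname{Re}g\,\frac{d\nu}{1+\nu^2}=1/h(1)$. Substituting these three values gives (11). $\blacksquare$
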